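\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\mathrm{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\rf}{\mathrm{ref}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}
\allowdisplaybreaks

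\title{Global Approximate Controllability of Yih's Two-Fluid Channel\\ from a Patch of One Wall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two immiscible fluids of different viscosity, driven through a channel, can develop interfacial waves however slow the flow. Wall feedback is known to stabilize the linearization about the flat interface. We prove a controllability theorem for the nonlinear free-boundary Navier--Stokes equations, with no smallness assumption. The channel is periodic and of dimension two or three, the mean pressure gradient is fixed, and the surface tension is positive. The control is the velocity, normal component included, on an arbitrarily small patch of one wall. Given two smooth states and a smooth volume-preserving motion joining their interfaces, the first state can be steered arbitrarily close to the second in any prescribed time, while the interface follows the given motion arbitrarily closely in $C^2$. The viscosities, densities, gravity, and Reynolds number are arbitrary. In particular, a smooth wave of any amplitude can be flattened to any tolerance. The control is open loop, and its size is not estimated. The proof realizes the desired motion with a body force and then moves that force out of the channel, using fast oscillations that are confined to one fluid at a time.
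\end{abstract}

\section{Introduction}

\subsection{Problem}

When two fluids of different viscosity are pumped through a channel, one above the other, the flat interface between them can be unstable \cite{Yih}, and waves of finite amplitude form on it. An actuator meant to remove these waves sits on a wall. It touches only one of the fluids and never touches the interface. A linearization about the flat state does not tell what such an actuator can do once a wave has formed. We ask which states of the two fluids can be approached from the wall, from which initial states, and how quickly.

\subsection{Literature}

The starting point is the work of Krstic \cite{Kr}, who stabilizes the linearized two-dimensional channel by feedback of the velocity along the whole upper wall. That theorem assumes a bound on the position of the interface, and it gives every decay rate below a limit set by the mean flow. The same paper applies a controller to a saturated nonlinear wave in a simulation. The question studied here comes from that experiment. For a planar two-fluid Stokes system with surface tension, Court proved local stabilization near a circle \cite{Co1} and approximate controllability of a linearized model \cite{Co2}.

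More is known for one fluid. Glass and Horsin \cite{GH} steer material curves and surfaces in Stokes flow by Runge approximation, and Higaki and Sueur \cite{HS} prove a Runge theorem for the unsteady Stokes system. Small-time global controllability of the Navier--Stokes equations with no-slip walls, a problem of J.-L.~Lions, was obtained in a rectangle, with the help of a small distributed force, in \cite{CMSZ}. It has recently been established without that force in \cite{NS1,NS2,NS3}. In \cite{NS2} a prescribed drift is produced by rapidly oscillating harmonic gradients. We use this mechanism too. The drift is the classical Stokes drift, and its effect on the mean flow is the vortex force of Craik and Leibovich \cite{CL}. Describing the mean flow in coordinates that follow the oscillation goes back to Andrews and McIntyre \cite{AM}. We do not claim the one-fluid consequences of our construction as new.

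\subsection{This Paper}

A one-fluid controllability theorem cannot simply be applied in each layer. The layers are unknowns of the problem. A fast oscillation that reaches the interface meets jumps of density and viscosity there, and it creates large stresses on a surface whose curvature must remain under control. In addition, the lower fluid contains no actuator.

We therefore keep each oscillation inside a ball contained in one fluid. The basic step replaces a force supported in a small ball by a force supported in a slightly smaller one. Near the interface and the walls the solution changes by an arbitrarily small amount, in the norm in which the free-boundary problem is well posed. Repeating the step moves a force along any path in the fluid, as poles are moved in the proof of Runge's theorem. This is done twice. The first time, the lower fluid fills the whole domain and the interface is a passive surface in it. The second time, the upper fluid is put back above that surface, and the force that holds it there is moved out through the wall.

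\subsection{Contributions}

\begin{itemize}
\item \emph{Large-data control of a sharp interface and of both fluids.} For positive surface tension and a fixed pressure gradient, the nonlinear two-fluid channel is approximately controllable between smooth states whose interfaces are joined by a volume-preserving motion. This holds in any time, from any patch of the upper wall, and with approximate tracking of that motion. The interface need not be a graph, its position is unrestricted, and the heavier fluid may lie on top.
\end{itemize}

The proof has three ingredients.

\begin{itemize}
\item \emph{Confined oscillations.} A drift in a thin spherical shell is generated by multipoles whose amplitude grows at a much smaller exponential rate than the rate at which they decay. They can be cut off before they reach the interface.
\item \emph{An exact change of unknown.} The oscillating flow is written as a transform of a slow flow that solves the same free-boundary problem with a modified force. No boundary layer has to be computed, and only the local well-posedness theory of the interface is needed.
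\item \emph{Passage through the interface.} A controlled flow of the lower fluid is completed to a two-fluid flow that satisfies the transmission conditions exactly and is forced in the upper fluid only.
\end{itemize}

Section \ref{sec:main} states the theorem. Sections \ref{sec:plants}--\ref{sec:cross} prove it, with three supporting lemmas deferred to the appendix.

\section{Two-Fluid Channel and Its Strong Solutions}\label{sec:model}

Let $n\in\{2,3\}$, $\T=(\R/L\mathbb Z)^{n-1}$, and $\Omega=\T\times(0,1)$, with points $x=(x',y)$. An \emph{interface} is a compact connected hypersurface $\Gamma\subset\Omega$ that separates the two walls. Fluid 1 occupies the component $\Omega_1$ of $\Omega\setminus\Gamma$ adjacent to $y=0$, and fluid 2 occupies the other component $\Omega_2$. The unit normal $\bn$ points into fluid 2, and $\kappa=\dv_\Gamma\bn$. In the nondimensional form of \cite{Kr}, the equations in $\Omega_j(t)$ are
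\begin{subequations}\label{eq:ns}
\begin{align}
\rho_j(\partial_tu+u\cdot\nabla u)&=\dv\mathsf T_j+Pe_1-\rho_jGe_n+\rho_jf,\qquad \dv u=0,\label{eq:mom}\\
\mathsf T_j&=-p_jI+\frac{\mu_j}{\Re}(\nabla u+\nabla u^{\mathrm T}),
\end{align}
\end{subequations}
and on $\Gamma(t)$, whose normal velocity is $V_\Gamma$,
\begin{equation}\label{eq:ifc}
u_1=u_2,\qquad (\mathsf T_2-\mathsf T_1)\bn=\Sigma\kappa\bn,\qquad V_\Gamma=u\cdot\bn .
\end{equation}
Here $u_j=u|_{\Omega_j}$. The constants $\rho_j,\mu_j,\Re,\Sigma$ are positive, $G$ and $P$ are real, and $p_j$ is periodic, so that $-P$ is the imposed mean pressure gradient. The body force $f$ is an auxiliary device and is zero in the theorem. Given a nonempty open subset $\gamma$ of the upper wall, the boundary conditions are
\begin{equation}\label{eq:wall}
u=0\quad\text{on }\partial\Omega\setminus\gamma,\qquad u=U_c\quad\text{on }\gamma .
\end{equation}
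The vector $U_c$ is the control. The fluid that enters through $\gamma$ is fluid 2.

Fix $q>n+2$. We use the solution class of K\"ohne, Pr\"uss, and Wilke \cite{KPW}. A \emph{chart} on a time interval $J$ consists of a smooth interface $\Gamma_\sharp$ and a tubular neighborhood of it, the \emph{collar}, in which $\Gamma(t)$ is the normal graph of a small height function $\eta(t)$. With a fixed cutoff $\chi$ equal to one near $0$, the Hanzawa map
\[
\Theta_\eta\big(\xi+r\bn(\xi)\big)=\xi+\big(r+\chi(r)\eta(\xi)\big)\bn(\xi),\qquad \xi\in\Gamma_\sharp,
\]
sends $\Gamma_\sharp$ to $\Gamma(t)$ and is the identity outside the collar. A solution is \emph{strong} if $[0,T]$ is covered by finitely many charts in which
\begin{equation}\label{eq:class}
\begin{aligned}
u\circ\Theta_\eta&\in W^{1,q}(J;L^q(\Omega))\cap L^q(J;W^{2,q}(\Omega\setminus\Gamma_\sharp)),\\
p\circ\Theta_\eta&\in L^q(J;W^{1,q}(\Omega\setminus\Gamma_\sharp)),\\
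(p_2-p_1)\circ\Theta_\eta&\in W^{\frac12-\frac1{2q},q}(J;L^q(\Gamma_\sharp))\cap L^q(J;W^{1-\frac1q,q}(\Gamma_\sharp)),\\
\eta&\in W^{2-\frac1{2q},q}(J;L^q)\cap W^{1,q}(J;W^{2-\frac1q,q})\cap L^q(J;W^{3-\frac1q,q}).
\end{aligned}
\end{equation}
The \emph{state} $(u,\Gamma)$ is then continuous in time. The topology on states is that of $(u\circ\Theta_\eta,\eta)$ in $W^{2-2/q,q}(\Omega\setminus\Gamma_\sharp)\times W^{3-2/q,q}(\Gamma_\sharp)$. It controls the velocity of each fluid in $C^1$ and the interface in $C^2$.

\section{Main Result}\label{sec:main}

\subsection{Controllability theorem}

\begin{definition}[Smooth states and admissible motions]\label{def:states}
A state $(u,\Gamma)$ is smooth if $\Gamma$ is $C^\infty$, each $u_j\in C^\infty(\overline{\Omega_j})$ is divergence free, $u=0$ on both walls, and both $u_j$ and the tangential part of $\mu_j(\nabla u_j+\nabla u_j^{\mathrm T})\bn$ agree for $j=1,2$ on $\Gamma$. An admissible motion of a smooth interface $\Gamma^0$ is a family $\Gamma^{\rf}(t)=\Psi^{\rf}_t(\Gamma^0)$, $0\le t\le T$, where $\Psi^{\rf}$ is the flow of a smooth divergence-free field $U^{\rf}(t,x)$ that vanishes near the walls.
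\end{definition}

An admissible motion is subject to no dynamical condition.

\begin{theorem}[A wall patch approximately controls both fluids and the motion of their interface]\label{thm:main}
Let $n\in\{2,3\}$, $q>n+2$, $\rho_j,\mu_j,\Re,\Sigma,L>0$, and $G,P\in\R$. Let $\gamma$ be a nonempty open subset of the upper wall, and let $T>0$. Let $(u^0,\Gamma^0)$ and $(u^T,\Gamma^T)$ be smooth states, and let $\Gamma^{\rf}$ be an admissible motion from $\Gamma^0$ to $\Gamma^T$. For every $\delta>0$ there is a control $U_c$ with the following properties.
\begin{enumerate}
\item[(i)] \emph{Existence.} System \eqref{eq:ns}--\eqref{eq:wall} with $f=0$ has a strong solution on $[0,T]$ with initial state $(u^0,\Gamma^0)$.
\item[(ii)] \emph{Tracking.} For every $t\in[0,T]$, $\Gamma(t)$ is the normal graph over $\Gamma^{\rf}(t)$ of a function $\eta(t)$ with $\|\eta(t)\|_{C^2}\le\delta$.
\item[(iii)] \emph{Final state.}
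\[
\|\eta(T)\|_{W^{3-2/q,q}(\Gamma^T)}+\big\|u(T)\circ\Theta_{\eta(T)}-u^T\big\|_{W^{2-2/q,q}(\Omega\setminus\Gamma^T)}\le\delta .
\]
\end{enumerate}
\end{theorem}

The two-layer Poiseuille flow with interface $y=d$ is the smooth steady state $u=U_j(y)e_1$ with $\mu_jU_j''=-P\,\Re$.

\begin{corollary}[Every smooth wave can be flattened to any tolerance]\label{cor:flat}
Let $(u^0,\Gamma^0)$ be a smooth state whose interface is a graph $y=d+\eta^0(x')$ with $\int_\T\eta^0=0$. For any $0<T_0\le T$ and $\delta>0$, a control on $\gamma$ keeps the interface within $\delta$ of $y=d$ in $C^2$ throughout $[T_0,T]$, and brings the state at time $T$ within $\delta$ of the two-layer Poiseuille flow.
\end{corollary}

\begin{proof}
Let $a(t)\in[0,1]$ be smooth, with $a(0)=1$ and $a=0$ on $[T_0,T]$. Solve $\Delta_{x'}g=-\eta^0$, and let $\chi\in C_c^\infty(0,1)$ equal one on the range of $d+\eta^0$. The field $U^{\rf}=a'(t)\big(\chi'(y)\nabla_{x'}g,\ \chi(y)\eta^0\big)$ is divergence free and carries $\Gamma^0$ to the graph of $d+a(t)\eta^0$. Apply Theorem \ref{thm:main}.
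\end{proof}

\begin{remark}\label{rem:scope}
Theorem \ref{thm:main} gives an open-loop control and an approximate final state, so it does not contain the feedback theorem of \cite{Kr}. Also, \cite{Kr} holds the mean flux fixed, whereas we hold the mean pressure gradient fixed. The two models have the same Poiseuille equilibria. We make no assertion about the fixed-flux model.
\end{remark}

\subsection{Why a patch is enough}

The following outline explains the construction and is not used in the proofs. For a linear parabolic system, a force in a ball can be approximately replaced by a force in a smaller ball, at the price of a very large velocity correction $z$ between the two spheres. The Navier--Stokes nonlinearity obstructs this, because $z$ transports its own vorticity. A fast potential oscillation, however, makes vorticity move with the mean velocity plus a drift. A drift close to $-z$ removes the obstruction.

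An oscillation built from multipoles of order about $N$ decays like $|x|^{-N}$. If the drift is needed only in a thin shell, the amplitude and the frequency of the oscillation can both be kept below $e^{\alpha N}$ with $\alpha$ small. Cutting the oscillation off at twice the radius then leaves a negligible error. Each step gains only a thin shell, but the relative thickness of that shell is universal, so finitely many steps reach the wall.

\section{Auxiliary Plants and Their Response to a Force}\label{sec:plants}

Choose a smooth function $\beta\ge0$ on $\T$, not identically zero, with $\supp\beta\times\{1\}\subset\gamma$. Set
\[
\cO=\{(x',y):0<y<1+\beta(x')\},
\]
and fix a ball $B_*$ with closure in $\cO\setminus\overline\Omega$. A solution in $\cO$ that is forced only in $B_*$ restricts to an unforced solution in $\Omega$.

\emph{Plant I} is \eqref{eq:ns} with fluid 1 filling $\cO$. \emph{Plant II} is \eqref{eq:ns}--\eqref{eq:ifc} in $\cO$, with $\Gamma(t)\subset\Omega$. A \emph{trajectory} of either plant is a strong solution on $[0,T]$ with a force $f\in L^q$ and an initial velocity that is smooth in each fluid. Its trace on $\partial\cO$ need not vanish. For plant I we fix a compact set $\cK\subset\Omega$, the closure of a smooth open set. We require in addition that $f\in L^q(0,T;W^{6,q}_{\rm loc}(\cO))$ and that the flow $\Psi_t$ of the velocity keep $\cK$ in $\Omega$.

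The \emph{active region} $\cA$ of a trajectory is $(0,T)\times\cO$ for plant I. For plant II it is the open subset of $(0,T)\times\cO$ occupied by fluid 2.

\begin{definition}[Outcome and approximation]\label{def:outcome}
The outcome of a trajectory of plant I consists of
\[
u(T)\in W^{2-2/q,q}(\cO)\cap C^4_{\rm loc}(\cO),\qquad \Psi\in C([0,T];C^4(\cK)).
\]
The outcome of a trajectory of plant II consists of its final state and of the path $\Gamma(\cdot)$, the latter with the topology of $C^2$ convergence uniformly in time. A trajectory is approximable by trajectories of a given kind if there are trajectories of that kind, with the same initial state and the same trace on $\partial\cO$, whose outcomes converge to its outcome.
\end{definition}

Approximability is transitive. The next two lemmas contain all the perturbation theory we need. They are derived from maximal regularity in Appendix \ref{app:dep}.

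\begin{lemma}[Forces can be kept away from the walls and the interface]\label{lem:away}
Consider a trajectory of plant I whose force is smooth on $[0,T]\times\overline\cO$, or a trajectory of plant II whose force vanishes in fluid 1. It is approximable by trajectories whose forces are smooth and compactly supported in their active regions.
\end{lemma}

For an interval $I$ and a ball $B$, let $\cE(I\times B)$ be the space of divergence-free fields in $W^{1,q}(I;W^{6,q}(B))\cap L^q(I;W^{8,q}(B))$. It embeds in $C(\bar I;W^{7,q}(B))$.

\begin{lemma}[Solutions follow small changes of the force]\label{lem:dep}
Let a trajectory have its force supported in a compact set $\cD\subset\cA$. There are a finite set $\cZ$ of times and a class $\cT$ of trajectories containing the given one, with the following properties. All members of $\cT$ have the same initial state and boundary trace, have forces supported in $\cD$, and contain $\cD$ in their active regions. Moreover:
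\begin{enumerate}
\item[(a)] A trajectory that agrees with a member outside $\cD$ is a member.
\item[(b)] Let $\bar f\in L^q(0,T;W^{6,q})$ be the force of a member. Every $f$ supported in $\cD$ and near $\bar f$ in this norm is the force of a member, with velocity $u[f]$. As $f\to\bar f$, its outcome converges to that of the given member. For plant I, also $u[f]\to u[\bar f]$ in $L^q(0,T;W^{6,q}_{\rm loc}(\cO))$.
\item[(c)] Let $[t_0,t_1]\times\overline B\subset\cD$ with $[t_0,t_1]\cap\cZ=\emptyset$. If $f$ and $f'$ are near $\bar f$ and equal to it outside this cylinder, then their velocities lie in $\cE((t_0,t_1)\times B)$, and for $t_0<t\le t_1$
\begin{equation}\label{eq:lip}
\|u[f]-u[f']\|_{\cE((t_0,t)\times B)}\le C\|f-f'\|_{L^q(t_0,t;W^{6,q})} .
\end{equation}
\end{enumerate}
The neighborhood of $\bar f$ and the constant $C$ depend on the member.
\end{lemma}

Until Section \ref{sec:transport} we work in one cylinder of the kind in (c). After a translation and a dilation in space it is $I\times B_5$, where $I=(t_0,t_1)$ and $B_r=\{|x|<r\}$. There the momentum equation reads
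\begin{equation}\label{eq:lamb}
\cN(u)+\nabla\Pi=f,\qquad \cN(u):=\partial_tu+\curl u\times u+\nu\curl\curl u,
\end{equation}
for some $\nu>0$, with gravity and the driving gradient absorbed in $\Pi$. For $n=2$, curls and cross products are those of planar fields in $\R^3$. Write $\cE=\cE(I\times B_5)$. Let $\cY$ be the space of fields in $L^q(I;W^{6,q}(\R^n))$ supported in $\overline{B_5}$, extended by zero outside $I$. The letter $h$ denotes a fixed smooth force supported in $\cD$; it is the part of the force that is not being moved.

\begin{lemma}[A lower-order feedback force tolerates small perturbations]\label{lem:fb}
Let $\bar v$ be the velocity of a member with force $h+F(\bar v)$. Suppose that $F$ maps the unit ball about $\bar v$ in $\cE$ to $\cY$ and satisfies
\[
\|(F(v)-F(v'))(t)\|_{W^{6,q}}\le C\|(v-v')(t)\|_{W^{7,q}(B_5)} .
\]
Let $F_N$ be maps from this ball to $\cY$ such that the supremum and the Lipschitz constant of $F_N-F$ tend to zero. Then for large $N$ there are members $v_N$ with forces $h+F_N(v_N)$, and $F_N(v_N)\to F(\bar v)$ in $\cY$.
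\end{lemma}

\begin{proof}
For $g$ near $\bar g=F(\bar v)$ set $\mathcal F(g)=F(u[h+g])$. The difference of two such velocities vanishes at $t_0$. Hence \eqref{eq:lip} and the trace embedding give
\[
\|\mathcal F(g)-\mathcal F(g')\|^q_{L^q(t_0,t;W^{6,q})}\le C\int_{t_0}^t\|g-g'\|^q_{L^q(t_0,t';W^{6,q})}\,dt' .
\]
For $\lambda$ large, $\mathcal F$ therefore has Lipschitz constant at most $\frac12$ in the equivalent norm $\sup_te^{-\lambda t}\|g\|_{L^q(t_0,t;W^{6,q})}$, and it fixes $\bar g$. Fix this $\lambda$. On any sufficiently small closed ball about $\bar g$, the map $g\mapsto F_N(u[h+g])$ is a contraction of the ball into itself once $N$ is large. Its fixed point gives $v_N$.
\end{proof}

\section{Oscillations with a Prescribed Drift}\label{sec:osc}

Fix $c\in(0,10^{-3})$ so small that
\begin{equation}\label{eq:c}
\alpha:=1-(1+6c)^{-2}\quad\text{satisfies}\quad (2e/\alpha)^\alpha\le e^{1/1000}.
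\end{equation}
This constant is universal. We use five smooth radial cutoffs, each with gradient supported in the open shell between the two radii listed:
\[
\begin{array}{c|ccccc}
 &\chi_1&\chi_2&\chi_3&\chi_4&\chi_5\\ \hline
\text{radii}&1,\ 1+c&1+c,\ 1+2c&1+4c,\ 1+5c&2,\ 3&4,\ 5\\
\text{value inside, outside}&0,\ 1&0,\ 1&1,\ 0&1,\ 0&1,\ 0
\end{array}
\]
Let $\mathfrak B$ be the Bogovskii operator of such a shell. It is a right inverse of the divergence on functions of mean zero, and it is bounded from $W_0^{k,q}$ to $W_0^{k+1,q}$ for every $k$ \cite[Section III.3]{Ga}. If $w$ is divergence free and has zero flux through spheres, then
\[
\chi\diamond w:=\chi w-\mathfrak B(\nabla\chi\cdot w)
\]
is divergence free and equals $\chi w$ outside the shell. This operation is bounded on every $W^{k,q}$.

An \emph{exterior harmonic of order $k\ge1$} is a function $|x|^{2-n-k}H(x/|x|)$, where $H$ is a spherical harmonic of degree $k$. Its gradient has zero flux through spheres. On $|x|\ge1$, each of its derivatives is bounded by $Ck^C\|H\|_{L^2}|x|^{-k}$. We write $[X,X']=X\cdot\nabla X'-X'\cdot\nabla X$.

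\begin{lemma}[Homogeneous solenoidal fields are sums of brackets]\label{lem:bracket}
Let $\mathsf D$ be $\nabla^\perp=(-\partial_2,\partial_1)$ if $n=2$, and one of $g\mapsto\curl(xg)$, $g\mapsto\curl\curl(xg)$ if $n=3$. Let $H$ be a real spherical harmonic. There are an integer $k_0$ and a constant $C$ such that, for all large $k$, the field $\mathsf D(|x|^{-2k-k_0}H)$ is a sum of at most $Ck^C$ brackets $[\nabla\varphi,\nabla\psi]$. Here $\varphi,\psi$ are real exterior harmonics of orders between $k$ and $k+C$, with norms at most $Ck^C$ in $L^2$ of the unit sphere.
\end{lemma}

The proof is in Appendix \ref{app:bracket}. From now on $N$ is a large integer and
\[
\Lambda=e^{N/1000},\qquad \varepsilon=\Lambda^{-4}.
\]
We write $a\lesssim b$ for $|a|\le CN^Cb$ with $C$ independent of $N$. For a smooth field, such a bound is asserted for the field and for each of its $x$-derivatives, with $C$ depending on the derivative.

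\begin{lemma}[A drift in a thin shell is produced by a confined oscillation]\label{lem:stir}
Let $s\in\cY$ be divergence free and supported in $\overline{B_{1+5c}}$, and let $\delta>0$. There is a smooth $s'\in\cY$ with $\|s'-s\|_\cY\le\delta$ for which the following holds. For large $N$ there are smooth divergence-free fields $X$ and $A$, compactly supported in $I\times\overline{B_3}$, with $X=0$ on $B_1$, and with these properties.
\begin{enumerate}
\item[(i)] $X\lesssim\Lambda^{-2}|x|^{-N/4}$ for $|x|\ge1$, and $\partial_tX,\ A\lesssim\Lambda^5$.
\item[(ii)] Let $\Phi_t=\exp X(t,\cdot)$ be the time-one map of the frozen field, and let $V=\partial_t\Phi\circ\Phi^{-1}$. Then $A-V\to s'$ uniformly, with all $x$-derivatives.
\item[(iii)] $A=\nabla Q^A+R^A_{\rm in}+R^A_{\rm out}$, where all three terms are smooth, $Q^A$ and $R^A_{\rm out}$ are supported in $\overline{B_3}$, $R^A_{\rm in}$ is supported in $\overline{B_{1+2c}}$, and $R^A_{\rm out},\ \partial_tR^A_{\rm out}\lesssim\Lambda^{13}2^{-N/2}$.
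\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Finitely many harmonics.} Approximate $s$ in $\cY$ by a divergence-free $s_1\in C_c^\infty(I\times B_{1+6c})$. If $n=2$, then $s_1=\nabla^\perp g$. If $n=3$, then on $|x|\ge1$ the toroidal--poloidal decomposition \cite{Ba} gives
\begin{equation}\label{eq:mie}
s_1=\curl(xg_1)+\curl\curl(xg_2),\qquad -\Delta_{S^2}g_1=x\cdot\curl s_1,\qquad -\Delta_{S^2}g_2=x\cdot s_1,
\end{equation}
with $g_1,g_2$ of mean zero on spheres. In both cases the scalars vanish for $|x|\ge1+6c$. Truncate their expansions in spherical harmonics. On $|x|\ge1$ this gives a field $s_2$, as close to $s_1$ in $C^6$ as we wish, which is a finite sum of terms $\mathsf D(g(t,|x|)H)$.

\emph{Bernstein polynomials.} For one such term put $\varrho=|x|^{-2}$ and $\tilde g(t,\varrho)=|x|^{k_0}g(t,|x|)$. This function is smooth for $0\le\varrho\le1$ and vanishes for $\varrho\le1-\alpha$. Its Bernstein polynomials
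\[
\sum_{(1-\alpha)N<j\le N}\tilde g(t,j/N)\binom Nj\varrho^j(1-\varrho)^{N-j}=\sum_{N/2\le k\le N}a_k(t)\varrho^k
\]
converge to it with all $\varrho$-derivatives \cite{Lo}, uniformly in $t$. By \eqref{eq:c},
\[
\sum_k\big(|a_k|+|a_k'|\big)\le C\sum_{i\le\alpha N}\binom Ni2^i\le C(2e/\alpha)^{\alpha N}\le C\Lambda .
\]
Apply Lemma \ref{lem:bracket} to each power. Put $a_k(t)$ into the first potential of each bracket, and put into the second a fixed cutoff in $t$ that equals one on the time support of $s_1$. We obtain at most $CN^C$ pairs $\varphi_j,\psi_j$, harmonic in $x$ and compactly supported in $t$, such that
\begin{equation}\label{eq:sum}
\sum_j[\nabla\varphi_j,\nabla\psi_j]\to s_2\quad\text{on }1\le|x|\le2,\text{ with all $x$-derivatives.}
\end{equation}
These potentials and their first $t$-derivatives are $\lesssim\Lambda|x|^{-N/2}$ on $|x|\ge1$.

\emph{The oscillation.} Number the pairs $j=1,2,\dots$ and set
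\[
\varphi(t,\tau,x)=\sum_j\sqrt{2/j}\,(\varphi_j\cos j\tau+\psi_j\sin j\tau),\qquad X_1=\chi_4\diamond(\chi_1\diamond\nabla\varphi).
\]
Let $S_N$ be the $\tau$-average of $\frac12[X_1,\partial_\tau X_1]$. It is divergence free. It equals the sum in \eqref{eq:sum} on $1+c\le|x|\le2$, and it is $\lesssim\Lambda^22^{-N}$ on $|x|\ge2$. Thus $S_N\to s_2$ on $|x|\ge1+c$. Let $X_2$ be the $\tau$-periodic solution, with mean zero, of
\[
\partial_\tau X_2=\tfrac12[X_1,\partial_\tau X_1]-S_N .
\]
With $\tau=t/\varepsilon^2$, define
\[
X=\varepsilon X_1+\varepsilon^2X_2,\qquad A=\varepsilon^{-1}\partial_\tau X_1+(s_1-S_N)-\chi_2\diamond(s_1-S_N).
\]

\emph{Estimates.} We have $X_1\lesssim\Lambda$ everywhere and $X_1\lesssim\Lambda2^{-N/2}$ on $2\le|x|\le3$. Since $(1+c)^{N/4}\le\Lambda$ and $2^{-N/2}\le3^{-N/4}$, it follows that $X_1\lesssim\Lambda^2|x|^{-N/4}$. Hence $X_2\lesssim\Lambda^2$ and $X_2\lesssim\Lambda^3|x|^{-N/4}$. The same bounds hold after differentiation in $\tau$ or once in the slow time. This proves (i).

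For (iii) take $Q^A=\varepsilon^{-1}\chi_1\chi_4\partial_\tau\varphi$. The field $A-\nabla Q^A$ is supported in $\overline{B_{1+2c}}\cup\{2\le|x|\le3\}$. On the second set, it and its time derivative are $\lesssim\varepsilon^{-3}\Lambda2^{-N/2}$.

For (ii), use the formula for the derivative of a flow with respect to its generator, followed by Taylor's formula in $\lambda$:
\[
V=\int_0^1(\exp\lambda X)_*\partial_tX\,d\lambda=\partial_tX-\tfrac12[X,\partial_tX]+r_1=\varepsilon^{-1}\partial_\tau X_1-S_N+r_2 .
\]
Here $\partial_tX$ is the total time derivative, and $r_1,r_2\lesssim\varepsilon\Lambda^3=\Lambda^{-1}$. Therefore
\[
A-V=s_1-\chi_2\diamond(s_1-S_N)-r_2\ \longrightarrow\ s':=s_1-\chi_2\diamond(s_1-s_2).
\]
The field $s'$ is within $\delta$ of $s$ if $s_1$ and $s_2$ were chosen accurately enough.
\end{proof}

\section{Relocation of a Force}\label{sec:reloc}

\subsection{Linear approximation and the drift it requires}

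The first lemma is the classical duality argument for Runge approximation.

\begin{lemma}[Linear system allows a smaller support]\label{lem:runge}
Let $\tilde u$ be smooth on $\bar I\times\overline{B_2}$, and let $f\in C_c^\infty(I\times B_{1+4c})$. There are $z,\varpi\in C_c^\infty(I\times B_{1+4c})$ with $\dv z=0$, and $f_1\in C_c^\infty(I\times B_1)$, for which the error $e$ defined by
\begin{equation}\label{eq:runge}
\partial_tz+\curl z\times\tilde u-\nu\Delta z+\nabla\varpi=f_1-f-e
\end{equation}
is arbitrarily small in $\cY$.
\end{lemma}

\begin{proof}
Consider a continuous functional on $\cY$ that annihilates every $f_1$ and every left side of \eqref{eq:runge}. By the Hahn--Banach theorem it suffices to show that its restriction $\theta$ to $I\times B_{1+4c}$, a distribution, is zero.

Testing with $f_1$ and $\nabla\varpi$ gives $\theta=0$ on $I\times B_1$ and $\dv\theta=0$. Testing with $z$ shows that
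\[
\partial_t\theta+\nu\Delta\theta-\curl(\tilde u\times\theta)
\]
is curl free. It is also divergence free, so it is harmonic in $x$. As it vanishes on $I\times B_1$, it vanishes everywhere. By interior parabolic regularity $\theta$ is smooth, and $|\partial_t\theta+\nu\Delta\theta|\le C(|\theta|+|\nabla\theta|)$. A vector-valued solution of this inequality that vanishes on $I\times B_1$ vanishes on $I\times B_{1+4c}$, by unique continuation in the space variables \cite[Theorem 4.1]{ESS}.
\end{proof}

The correction $z$ may become large as $e\to0$. In the next lemma the drift is chosen so that the error equation does not contain $z$.

\begin{lemma}[A drift makes the linear correction exact]\label{lem:drift}
Let $\bar u$ be a member with force $h+f$, where $f\in C_c^\infty(I\times B_{1+4c})$. There is a sequence of pairs of members $w,v$ with the following properties. The force of $w$ tends to $h+f$, the difference being measured in $\cY$, and $v-w\in C_c^\infty(I\times B_{1+4c})$. The force of $v$ is
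\begin{equation}\label{eq:CL}
h+f_1-\curl v\times s,
\end{equation}
where $f_1\in C_c^\infty(I\times B_1)$, and $s\in C(\bar I;W^{6,q})$ is divergence free and supported in $\overline{B_{1+5c}}$. Finally, $v+s-w\to0$ in $\cY$.
\end{lemma}

\begin{proof}
Take smooth divergence-free fields $\tilde u\to\bar u$ in $L^q(I;W^{6,q}(B_2))$. For each of them choose $z,\varpi,f_1$ by Lemma \ref{lem:runge}, in such a way that $e\to0$. Apply Lemma \ref{lem:fb} at $\bar u$ to the map $w\mapsto f+\curl w\times(\chi_3\diamond(w-\bar u))$ and to its perturbations
\[
w\mapsto f+e+\curl w\times\big(\chi_3\diamond(w-\tilde u)\big).
\]
The hypotheses hold because $W^{6,q}$ is an algebra and $\cE\subset C(\bar I;W^{7,q})$. We obtain members $w$ whose forces tend to $h+f$, with $w\to\bar u$ in $\cE$, and which satisfy
\[
\partial_tw+\curl w\times b-\nu\Delta w+\nabla\Pi=h+f+e,\qquad b:=w-\chi_3\diamond(w-\tilde u).
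\]
On the support of $z$ we have $b=\tilde u$. Adding \eqref{eq:runge} shows that $v=w+z$ satisfies
\[
\partial_tv+\curl v\times b-\nu\Delta v+\nabla(\Pi+\varpi)=h+f_1 .
\]
This is \eqref{eq:lamb} with the force \eqref{eq:CL} and $s=b-v=-z-\chi_3\diamond(w-\tilde u)$. By Lemma \ref{lem:dep}(a), $v$ is a member. Also $v+s-w=-\chi_3\diamond(w-\tilde u)\to0$.
\end{proof}

\subsection{Replacing the drift by an oscillation}

For a volume-preserving diffeomorphism $\Phi$, denote the pullbacks of a vector field and of a one-form by
\[
\Phi^*b=(D\Phi)^{-1}\,b\circ\Phi,\qquad \Phi^\flat W=(D\Phi)^{\mathrm T}\,W\circ\Phi .
\]
The field $\curl W\times b$ is the contraction of $dW$ with $b$. With $V=\partial_t\Phi\circ\Phi^{-1}$, naturality of $d$ and Cartan's formula give
\begin{equation}\label{eq:cartan}
\begin{gathered}
\Phi^\flat\nabla g=\nabla(g\circ\Phi),\qquad \Phi^\flat(\curl W\times b)=\curl(\Phi^\flat W)\times\Phi^*b,\\
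\partial_t(\Phi^\flat W)=\Phi^\flat\big(\partial_tW+\curl W\times V+\nabla(V\cdot W)\big).
\end{gathered}
\end{equation}

\begin{lemma}[An oscillation replaces the vortex force]\label{lem:conj}
Let $\bar v$ be a member whose force has the form \eqref{eq:CL}, with $f_1$ and $s$ as in Lemma \ref{lem:drift}. There are sequences of members $v_N,u_N$ and of smooth families of diffeomorphisms $\Phi=\Phi^N_t$ such that:
\begin{enumerate}
\item[(i)] the force of $v_N$ tends to that of $\bar v$, the difference being measured in $\cY$;
\item[(ii)] the force of $u_N$ is $h+g_N$, where $g_N\in\cY$ is supported in $\overline{B_{1+2c}}$;
\item[(iii)] $u_N=v_N$ and $\Phi=\mathrm{id}$ outside a compact subset of $I\times\overline{B_5}$;
\item[(iv)] $\Phi\to\mathrm{id}$ uniformly with all $x$-derivatives, and $\Phi^*(u_N-V)-v_N\to s$ in $\cY$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\delta>0$ and take $s',X,A,\Phi,V$ from Lemma \ref{lem:stir}. Then $\Phi-\mathrm{id}\lesssim\Lambda^{-2}$. To every $v\in\cE$ we associate a field $u$, and we compute the force that $v$ must have for $u$ to satisfy (ii).

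\emph{Transported field.} Put $W=(\Phi^\flat)^{-1}v$ and $D=W-v$. The field $D$ is supported in $1\le|x|\le3$, and at each time
\begin{equation}\label{eq:D}
\|D\|_{W^{6,q}}\lesssim\Lambda^{-2}\|v\|_{W^{7,q}},\qquad \|\partial_tD\|_{L^q}\lesssim\Lambda^5\big(\|\partial_tv\|_{L^q}+\|v\|_{W^{1,q}}\big).
\end{equation}
Let $\zeta=\mathcal G*\dv D$, where $\mathcal G$ is the fundamental solution of $\Delta$. Then $D-\nabla\zeta$ is divergence free. The potential $\zeta$ oscillates rapidly and decays only algebraically, so we remove its low multipoles before cutting it off.

\emph{Multipoles.} For $|\xi|<|x|$ expand $\mathcal G(x-\xi)=\sum_{k\ge0}\mathcal G_k(x,\xi)$. Here $\mathcal G_k$ is a homogeneous polynomial of degree $k$ in $\xi$, and for $k\ge1$ it is an exterior harmonic of order $k$ in $x$. For $k\ge1$, $|x|\ge1$, and $1\le|\xi|\le3$, each of its derivatives is bounded by $Ck^C|\xi|^k|x|^{-k}$. Set
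\[
\zeta_k(x)=-\int\nabla_\xi\mathcal G_k(x,\xi)\cdot D(\xi)\,d\xi,\qquad \zeta_{\le}=\sum_{1\le k\le N/4}\zeta_k,\qquad \zeta_>=\zeta-\zeta_\le .
\]
On $4\le|x|\le5$ we have $\zeta_>=\sum_{k>N/4}\zeta_k$, and therefore
\begin{equation}\label{eq:tail}
\zeta_>\lesssim(3/4)^{N/4}\|D\|_{L^q},\qquad \partial_t\zeta_>\lesssim(3/4)^{N/4}\|\partial_tD\|_{L^q}.
\end{equation}
For $k\le N/4$ and $|x|\ge1$, write $\mathbf g=\nabla_\xi\mathcal G_k(x,\cdot)$. Since $\Phi$ preserves volume,
\[
\int\mathbf g\cdot D=\int(\Phi^*\mathbf g-\mathbf g)\cdot v,\qquad \Phi^*\mathbf g-\mathbf g=\int_0^1(\exp\lambda X)^*[X,\mathbf g]\,d\lambda .
\]
The decay $|\xi|^{-N/4}$ of $X$ compensates the growth $|\xi|^k$ of $\mathbf g$, so $[X,\mathbf g]\lesssim\Lambda^{-2}$. The same argument applies to the $x$-derivatives of $\mathbf g$. Hence
\begin{equation}\label{eq:low}
\zeta_\le\lesssim\Lambda^{-2}\|v\|_{L^q}\quad\text{on }|x|\ge1 .
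\end{equation}

\emph{New velocity.} Define
\begin{equation}\label{eq:u}
u=v+A+\chi_5\diamond\big(D-\nabla\zeta+\chi_1\diamond\nabla\zeta_\le\big).
\end{equation}
This field lies in $\cE$, and it equals $v$ outside a compact subset of $I\times\overline{B_5}$. By \eqref{eq:D}, \eqref{eq:low}, and the Calder\'on--Zygmund inequality,
\begin{equation}\label{eq:small}
\|u-v-A\|_{C(\bar I;W^{6,q})}\lesssim\Lambda^{-2}\|v\|_\cE .
\end{equation}
With $Q=Q^A+\chi_5(\chi_1\zeta_\le-\zeta)$, formula \eqref{eq:u} reads $u=W+\nabla Q+R_{\rm in}+R_{\rm out}$, where
\begin{align*}
R_{\rm in}&=R^A_{\rm in}-\zeta_\le\nabla\chi_1-\mathfrak B(\nabla\chi_1\cdot\nabla\zeta_\le),\\
R_{\rm out}&=R^A_{\rm out}+\zeta_>\nabla\chi_5+\mathfrak B(\nabla\chi_5\cdot\nabla\zeta_>).
\end{align*}
The field $R_{\rm in}$ is supported in $\overline{B_{1+2c}}$ and lies in $W^{1,q}(I;C^8)$. By Lemma \ref{lem:stir}(iii), \eqref{eq:D}, and \eqref{eq:tail},
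\begin{equation}\label{eq:Rout}
\|R_{\rm out}\|_{W^{1,q}(I;C^8)}\lesssim\Lambda^{13}(3/4)^{N/4}(1+\|v\|_\cE).
\end{equation}

\emph{Exact equation.} Put $b=\Phi^*(u-V)$ and $\cR(R)=\partial_tR+\curl R\times u+\nu\curl\curl R$. Then
\[
\cN(u)=\partial_tW+\curl W\times u+\nu\curl\curl W+\nabla\partial_tQ+\cR(R_{\rm in})+\cR(R_{\rm out}).
\]
Apply $\Phi^\flat$ and use \eqref{eq:cartan}, noting that $\Phi^\flat f_1=f_1$. Up to the gradient of a function supported in $\overline{B_5}$,
\begin{equation}\label{eq:identity}
\Phi^\flat\big(\cN(u)-h-f_1-\cR(R_{\rm in})\big)=\cN(v)-h-F_N(v),
\end{equation}
where
\begin{equation}\label{eq:FN}
\begin{aligned}
F_N(v)={}&f_1-\curl v\times(b-v)+(\Phi^\flat h-h)\\
&-\nu\big(\Phi^\flat\curl\curl W-\curl\curl v\big)-\Phi^\flat\cR(R_{\rm out}).
\end{aligned}
\end{equation}
Suppose that $v$ is a member with force $h+F_N(v)$. Then the right side of \eqref{eq:identity} is a gradient. So $u$, extended by $v$, is a trajectory with force $h+f_1+\cR(R_{\rm in})$, whose pressure is unchanged outside the cylinder. It is a member by Lemma \ref{lem:dep}(a), and it satisfies (ii) and (iii).

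\emph{Limit.} We estimate the terms of \eqref{eq:FN} for $v$ in the unit ball about $\bar v$ in $\cE$. First,
\[
b-v-s'=\big(\Phi^*(A-V)-s'\big)+(\Phi^*v-v)+\Phi^*(u-v-A)\to0\quad\text{in }C(\bar I;W^{6,q}),
\]
by Lemma \ref{lem:stir}(ii) and \eqref{eq:small}. Next, $\Phi^\flat h-h\to0$ because $h$ is smooth. The viscous term is a second-order differential operator applied to $v$, with coefficients $\lesssim\Lambda^{-2}$. Finally, $\|u\|_{C(\bar I;W^{6,q})}\lesssim\Lambda^5$, so \eqref{eq:Rout} gives
\[
\|\cR(R_{\rm out})\|_\cY\lesssim\Lambda^{18}(3/4)^{N/4}\le e^{-N/20}.
\]
The fields $W,u,b,R_{\rm out}$ are affine in $v$, so the same estimates bound the Lipschitz constants. Thus $F_N$ converges, in supremum and in Lipschitz constant, to $v\mapsto f_1-\curl v\times s'$. In both senses this map is within $C\delta$ of $F(v)=f_1-\curl v\times s$.

Now let $\delta\to0$, and for each $\delta$ take $N$ large enough. Along this sequence $F_N\to F$. Lemma \ref{lem:fb} provides $v_N$ and (i), formula \eqref{eq:u} provides $u_N$, and the estimate of $b-v-s'$ gives (iv).
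\end{proof}

\begin{proposition}[Support of a force shrinks by a universal factor]\label{prop:shrink}
A member with force $h+f$, where $f\in C_c^\infty(I\times B_{1+4c})$, is approximable by members with forces $h+f'$, where $f'\in C_c^\infty(I\times B_{1+3c})$.
\end{proposition}

\begin{proof}
Let $\bar u$ be the given member. Choose $w,v,s$ by Lemma \ref{lem:drift}. With these fixed, choose $v_N,u_N$ by Lemma \ref{lem:conj}.

The final state of $u_N$, and its interface path in plant II, are those of $v_N$. By Lemma \ref{lem:dep}(b) they tend to those of $v$. These are the same as for $w$, and so they are as close to those of $\bar u$ as we wish.

For plant I we must also compare the flows. The flow of $u_N$ is $\Phi_t$ composed with the flow of $b_N=\Phi^*(u_N-V)$, where $b_N=v_N$ outside the cylinder. By Lemmas \ref{lem:conj}(iv) and \ref{lem:dep}(b), $b_N\to v+s$ in $L^q(0,T;W^{6,q}_{\rm loc})$. By Lemma \ref{lem:drift}, $v+s$ is as close to $\bar u$ in this space as we wish. Since $W^{6,q}\subset C^5$ and $\Phi\to\mathrm{id}$, the flows of $u_N$ and $\bar u$ are arbitrarily close in $C([0,T];C^4(\cK))$.

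Finally fix $N$, and approximate $g_N$ in $\cY$ by $f'\in C_c^\infty(I\times B_{1+3c})$. Lemma \ref{lem:dep}(b), applied at $u_N$, completes the proof.
\end{proof}

\subsection{Transport to the actuator}\label{sec:transport}

\begin{proposition}[Every interior force can be moved behind the wall]\label{prop:move}
A trajectory of either plant with force $f\in C_c^\infty(\cA)$ is approximable by trajectories with forces in $C_c^\infty((0,T)\times B_*)$.
\end{proposition}

\begin{proof}
Each time slice of $\cA$ is connected and contains $B_*$. For $(t,x)\in\supp f$, join $x$ to the center of $B_*$ by a path in the slice at time $t$. There are an interval $I\ni t$ and a number $r>0$, smaller than $L/10$ and than the radius of $B_*$, such that the product of $\bar I$ with the closed $5r$-neighborhood of the path lies in $\cA$. Finitely many of the cylinders $I\times B(x,r)$ cover $\supp f$. Let $\cD$ be the union of the corresponding products, and take $\cT$ and $\cZ$ from Lemma \ref{lem:dep}.

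By Lemma \ref{lem:dep}(b) we may cut $f$ off near the times in $\cZ$. A partition of unity then writes $f$ as a finite sum of smooth pieces. Each piece is supported in one of the cylinders, on a time interval whose closure misses $\cZ$.

Move one piece at a time, with $h$ the sum of the others. Let $\vartheta=(1+3c)/(1+4c)$. Proposition \ref{prop:shrink} replaces a piece supported in $B(x_0,r)$, with $x_0$ on its path, by one supported in $B(x_0,\vartheta r)$. This ball lies in $B(x_1,r)$ whenever $|x_1-x_0|\le(1-\vartheta)r$. The step length does not depend on the size of the force, so finitely many steps bring the piece into $B_*$. Each step produces a member of $\cT$ and changes the outcome as little as we wish.
\end{proof}

\section{Crossing the Interface}\label{sec:cross}

\subsection{From one fluid to two}

We now use the data of Theorem \ref{thm:main}. A smooth divergence-free field can be extended smoothly, and divergence free, across a hypersurface: in tubular coordinates, extend the tangential components and integrate the divergence equation for the normal one. Extend $u^0$ and $u^T$ to $\overline\cO$ in this way, and extend $U^{\rf}$ by zero.

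Let $\sigma^0$ be the signed distance to $\Gamma^0$, positive in fluid 2. Take $\cK=\{|\sigma^0|\le2a\}$, with $a>0$ so small that $\cK$ lies in a tubular neighborhood of $\Gamma^0$ inside $\Omega$. Put $\sigma^T=\sigma^0\circ(\Psi_T^{\rf})^{-1}$.

For $i\in\{0,T\}$ choose a smooth divergence-free field $U^i$ on $\overline\cO$ that equals $u^i$ outside $\{0<\sigma^i<a\}$. To obtain it, extend $u_1^i$ across $\Gamma^i$, and join the extension to $u_2^i$ by a cutoff in $\sigma^i$ with a Bogovskii correction. The correction exists because the two fields agree on $\Gamma^i$, and hence have the same flux through the level surfaces of $\sigma^i$.

\begin{lemma}[Upper fluid can be laid over a controlled flow of the lower one]\label{lem:lift}
Let $U$ be a trajectory of plant I with $U(0)=U^0$, with force in $C_c^\infty((0,T)\times B_*)$, and with flow $\Psi$. There is a trajectory of plant II with initial state $(u^0,\Gamma^0)$, interface $\Psi_t(\Gamma^0)$, and the same trace on $\partial\cO$ as $U$, whose force vanishes in fluid 1. If the outcome of $U$ tends to $(U^T,\Psi^{\rf})$, then the outcome of this trajectory tends to $\big((u^T,\Gamma^T),\Gamma^{\rf}\big)$.
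\end{lemma}

\begin{proof}
\emph{Stress correction.} Fix $\chi\in C_c^\infty(-a,a)$ equal to one near $0$. For a field $U$ and a function $\sigma$ without critical points, put
\[
\bn=\frac{\nabla\sigma}{|\nabla\sigma|},\qquad \mathbf a=\Big(\frac{\mu_1}{\mu_2}-1\Big)(\nabla U+\nabla U^{\mathrm T})\bn,\qquad
\mathcal C[U,\sigma]=\dv\Big(\frac{\sigma^2\chi(\sigma)}{2|\nabla\sigma|^2}(\mathbf a\otimes\bn-\bn\otimes\mathbf a)\Big),
\]
with the divergence taken in the second index. The matrix is antisymmetric, so $\mathcal C$ is divergence free. Also $\mathcal C=\sigma|\nabla\sigma|^{-1}\mathbf a_{\rm tan}+O(\sigma^2)$, where $\mathbf a_{\rm tan}=\mathbf a-(\mathbf a\cdot\bn)\bn$. On $\{\sigma=0\}$ this gives $\mathcal C=0$ and $(\nabla\mathcal C+\nabla\mathcal C^{\mathrm T})\bn=\mathbf a_{\rm tan}$. Hence the pair $u_1=U$, $u_2=U+\mathcal C$ has continuous velocity and continuous tangential stress there.

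\emph{End states.} In fluid 2 set $Z^i=u_2^i-U^i-\mathcal C[U^i,\sigma^i]$. This field is divergence free, is supported in $\{0\le\sigma^i\le a\}$, and vanishes on $\Gamma^i$. So $\partial_\bn Z^i$ is tangent to $\Gamma^i$. The tangential stress of $Z^i$ is zero by Definition \ref{def:states} and the preceding paragraph. Therefore $\nabla Z^i=0$ on $\Gamma^i$.

\emph{Trajectory.} Let $\sigma(t)=\sigma^0\circ\Psi_t^{-1}$ and $\Gamma(t)=\Psi_t(\Gamma^0)$. Define
\begin{equation}\label{eq:lift}
u_1=U,\qquad u_2=U+\mathcal C[U,\sigma]+(\Psi_t)_*\Big(\big(1-\tfrac tT\big)Z^0+\tfrac tT(\Psi_T^{\rf})^*Z^T\Big).
\end{equation}
The last term is divergence free because the flows preserve volume, and it vanishes on $\Gamma(t)$ together with its gradient. Thus $u(0)=u^0$, and all conditions in \eqref{eq:ifc} hold except possibly the normal stress balance. That balance prescribes $p_2-p_1$ on $\Gamma(t)$. Let $p_1$ be the pressure of $U$. Let $p_2$ be this same pressure plus the prescribed jump, extended off $\Gamma(t)$ by means of $\bn=\nabla\sigma/|\nabla\sigma|$ and multiplied by $\chi(\sigma)$. Define $f$ in fluid 2 as the residual of \eqref{eq:mom}. In fluid 1 the residual is zero, because $\Omega_1(t)\subset\Omega$ does not meet $B_*$.

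By the interior regularity proved in Appendix \ref{app:dep}, $U\in W^{1,q}(0,T;C^k_{\rm loc})$ and hence $\Psi\in W^{2,q}(0,T;C^k(\cK))$, for every $k$. The height functions are therefore $W^{2,q}$ in time and smooth in space. The pressure jump and the corrections in \eqref{eq:lift} are $W^{1,q}$ in time and smooth in space. So \eqref{eq:class} holds and $f\in L^q$.

\emph{Convergence.} Suppose that the outcome of $U$ tends to $(U^T,\Psi^{\rf})$. Then $\Gamma(t)\to\Gamma^{\rf}(t)$ in $C^4$, uniformly in $t$. At $t=T$ the two corrections in \eqref{eq:lift}, composed with the Hanzawa map over $\Gamma^T$, converge in $C^2$ to $\mathcal C[U^T,\sigma^T]$ and $Z^T$. The sum of these limits is $u_2^T-U^T$. Since $U(T)\to U^T$ in $W^{2-2/q,q}(\cO)$, the final state tends to $(u^T,\Gamma^T)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $\omega$ be smooth on $[0,\infty)$, with $\omega(0)=1$ and $\omega=0$ on $[1,\infty)$. For small $\tau>0$ set
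\[
\bar U(t)=U^{\rf}(t)+\omega\Big(\frac t\tau\Big)\big(U^0-U^{\rf}(0)\big)+\omega\Big(\frac{T-t}\tau\Big)\big(U^T-U^{\rf}(T)\big).
\]
This field is smooth and divergence free, goes from $U^0$ to $U^T$, and vanishes on $\partial\Omega\setminus\gamma\subset\partial\cO$. As $\tau\to0$, its flow tends to $\Psi^{\rf}$ in $C([0,T];C^4(\cK))$. With zero pressure, it is a trajectory of plant I for a smooth force.

By Lemma \ref{lem:away} and Proposition \ref{prop:move}, there are trajectories $U$ of plant I, forced only in $B_*$, that start at $U^0$, vanish on $\partial\Omega\setminus\gamma$, and have outcomes arbitrarily close to $(U^T,\Psi^{\rf})$. Lemma \ref{lem:lift} turns one of them into a trajectory of plant II that starts at $(u^0,\Gamma^0)$, is forced only in fluid 2, and satisfies (ii) and (iii) with $\delta/2$.

Apply Lemma \ref{lem:away} and Proposition \ref{prop:move} again, now to this trajectory of plant II. We obtain a trajectory with the same initial state and the same trace on $\partial\cO$, forced only in $B_*$, that satisfies (ii) and (iii). Its restriction to $\Omega$ solves \eqref{eq:ns}--\eqref{eq:wall} with $f=0$, and $U_c$ is its trace on $\gamma$.
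\end{proof}

\section{Conclusions}

With positive surface tension and a fixed pressure gradient, and up to an arbitrarily small error, a wall patch can impose any smooth volume-preserving motion on the interface and leave both fluids in any compatible smooth state. Capillarity, gravity, and the contrasts of viscosity and density enter the construction of the control, but they do not restrict the states that can be approached. The viscosity jump, which causes Yih's instability, appears explicitly only in the stress correction of Lemma \ref{lem:lift}.

The controls are expensive. Each step of the relocation uses an oscillation chosen after all the previous ones, and Lemma \ref{lem:runge} is not quantitative. We do not address the cost of control, exact arrival at the target, or a feedback realization. The fixed-flux model, purely tangential actuation, and the case of zero surface tension are also outside the theorem.

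\appendix

\section{Proofs of Supporting Results}

\subsection{Dependence on the force}\label{app:dep}

\emph{Linear theory.} We use two published results. The first is maximal regularity for the Stokes system \cite{So}: for $f\in L^q$ and zero initial and boundary values, there is a unique solution with $u\in W^{1,q}(L^q)\cap L^q(W^{2,q})$ and $\nabla p\in L^q$.

The second is \cite[Theorem 3.1]{KPW}. Let $q>n+2$ and $\Sigma>0$, and let $\Gamma_\sharp$ be smooth. Let $\mathbb E(J)$ be the space \eqref{eq:class}, with pressures taken modulo functions of time, and let $b$ belong to the space of traces on $\Gamma_\sharp$ of its velocities. Let $\mathbb L_b$ send $(u,p,\eta)$ to the initial values of $u$ and $\eta$ and to
\begin{gather*}
\rho_j\partial_tu-\tfrac{\mu_j}{\Re}\Delta u+\nabla p,\qquad \dv u,\qquad u|_{\partial\cO},\\
u_2-u_1,\qquad(\mathsf T_2-\mathsf T_1)\bn+\Sigma(\Delta_{\Gamma_\sharp}\eta)\bn,\qquad \partial_t\eta-u\cdot\bn+b\cdot\nabla_{\Gamma_\sharp}\eta .
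\end{gather*}
Then $\mathbb L_b$ is an isomorphism from $\mathbb E(J)$ onto the space of data with the corresponding trace regularity and compatibility conditions. The datum of the momentum equation ranges over all of $L^q$.

Both results are stated for bounded domains of $\R^n$, the second with one phase enclosed in the other. They are proved by localization to half-space and flat-interface problems. That argument needs only a compact closure and an interface that does not meet the boundary, and we use the results in this form for $\cO\subset\T\times\R$.

\emph{Regular charts.} In a chart, regard $\hat f=f\circ\Theta_\eta$ as the datum. Plant II becomes $\mathbb L_b\mathbf z=\mathbb N(\mathbf z)+\text{data}$, with $\mathbb N$ smooth. Each term of $\mathbb N$ is of lower order or carries one of the factors $\eta$, $\nabla\eta$, $b-u$ \cite[Sections 2 and 4]{KPW}. Call the chart \emph{regular} for a trajectory $\bar{\mathbf z}$ if $\mathbb L_b-\mathbb N'(\bar{\mathbf z})$, with zero initial and boundary values, is invertible on every initial subinterval of $J$, with a uniform bound.

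Every time $t_*$ has a neighborhood that carries a regular chart with as thin a collar as we wish. Indeed, take $\Gamma_\sharp$ close to $\Gamma(t_*)$ in $C^2$, take for $b$ the trace of the velocity, and shrink $J$. The estimates of the contraction argument in \cite[Section 4]{KPW} then give $\|\mathbb L_b^{-1}\mathbb N'(\bar{\mathbf z})\|\le\frac12$ on $J$ and its subintervals.

Regularity persists under small changes of $\bar{\mathbf z}$ in $\mathbb E(J)$. It also persists when a field $w$ of the class \eqref{eq:class}, of any size but supported outside the collar, is added to the velocity. In that case the linearization changes by $\dot u\mapsto\rho_j(w\cdot\nabla\dot u+\dot u\cdot\nabla w)$. At time $t$ this has $L^q$ norm at most $C\|\dot u(t)\|_{W^{1,q}}$, which is bounded by the norm of $\dot u$ up to time $t$. Such a Volterra perturbation is inverted by successive approximation, as in Lemma \ref{lem:fb}.

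In a regular chart, the implicit function theorem gives a solution for every $\hat f$ near the given one in $L^q$. The solution is Lipschitz in $\hat f$, and up to time $t$ it depends only on $\hat f$ up to time $t$. As in \cite{KPW}, it also depends continuously on the initial state. Passing through finitely many consecutive charts gives existence on $[0,T]$, and continuity of the final state and of the interface path. For plant I no charts are needed, since the linearization is a Volterra perturbation of the Stokes system.

\emph{Interior regularity.} Write $E^k=W^{1,q}_tW^{k,q}_x\cap L^q_tW^{k+2,q}_x$. We work locally in space and time, away from the walls and the interface, with the times $0$ and $T$ allowed. We claim that $f\in L^q_tW^{m,q}_x$ implies $u\in E^m$.

Suppose that $u\in E^k$ with $k<m$. Then $u\in C_tW_x^{k+1,q}$, so $u\cdot\nabla u\in L^q_tW^{k+1,q}_x$. The vorticity solves the heat equation with source $\curl(f-u\cdot\nabla u)\in L^q_tW^{k,q}_x$ and with smooth initial value. After a cutoff, maximal regularity for the heat equation puts the vorticity in $E^k$. Interior elliptic estimates for $\Delta u=-\curl\curl u$ and its time derivative then give $u\in E^{k+1}$. This proves the claim.

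Now take two solutions with the same initial value, bounded in $E^0$ and with forces bounded in $L^q_tW^{m,q}_x$. The same induction, applied to their difference, gives
\begin{equation}\label{eq:int}
\|u-u'\|_{E^m}\le C\big(\|u-u'\|_{E^0}+\|f-f'\|_{L^q_tW^{m,q}_x}\big),
\end{equation}
where the norms on the right are taken on a slightly larger set.

\begin{proof}[Proof of Lemma \ref{lem:dep}]
For plant II, cover $[0,T]$ by consecutive regular charts whose collars, during their time intervals, stay at a positive distance from $\cD$. Let $\cZ$ be the set of their endpoints. Let $\cT$ consist of the trajectories with the given initial state and boundary trace, and with force supported in $\cD$, for which these are regular charts. For plant I omit the last condition and take $\cZ=\emptyset$.

Property (a) is the persistence of regularity. The Hanzawa maps are the identity near $\cD$, so $\hat f=f$, and the velocity is untransformed there. Thus (b) follows from the implicit function theorem and, for plant I, from \eqref{eq:int} with $m=6$.

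In (c) the two solutions coincide up to time $t_0$, and $[t_0,t_1]$ lies in a single chart. The Lipschitz bound in that chart and \eqref{eq:int} give \eqref{eq:lip} for $t=t_1$. For smaller $t$, replace $f'$ by $f$ after time $t$. This does not change the solution before time $t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:away}]
For plant I, multiply $f$ by products of cutoffs in $t$ and in $x$ that exhaust $(0,T)\times\cO$. The new forces converge in $L^q$ and in $L^q(0,T;W^{6,q}_{\rm loc})$. The outcomes converge by the implicit function theorem and \eqref{eq:int}.

For plant II, cover $[0,T]$ by consecutive regular charts. In each chart, multiply $\hat f$ by the indicator function of a large compact subset of the open space-time region on the fluid 2 side of $\Gamma_\sharp$. These data converge in $L^q$, so the corresponding solutions exist on $[0,T]$ and their outcomes converge. Each of them has a physical force in $L^q$ with compact support in its own active region. Fix one, and choose new regular charts whose collars avoid a neighborhood of that support. Mollifying the force changes $\hat f=f$ by an arbitrarily small amount in $L^q$, and hence changes the outcome arbitrarily little.
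\end{proof}

\subsection{Brackets of harmonic gradients}\label{app:bracket}

\begin{proof}[Proof of Lemma \ref{lem:bracket}]
By bilinearity we may work with complex potentials and take real and imaginary parts at the end.

\emph{Dimension two.} Write $z=x_1+ix_2=|x|e^{i\phi}$. For $\ell\ge0$ take $\varphi=z^{-k-\ell}$ and $\psi=\bar z^{-k}$. Then $\nabla^\perp\varphi=-i\nabla\varphi$ and $\nabla^\perp\psi=i\nabla\psi$, so
\[
[\nabla\varphi,\nabla\psi]=[\nabla^\perp\varphi,\nabla^\perp\psi]=\nabla^\perp(\nabla^\perp\varphi\cdot\nabla\psi)=-2ik(k+\ell)\,\nabla^\perp\big(|x|^{-2k-\ell-2}e^{-i\ell\phi}\big).
\]
This proves the lemma with $k_0=\ell+2$.

\emph{Dimension three: one bracket.} In spherical coordinates $(r,\vartheta,\phi)$ take
\[
\varphi=r^{-k-\ell-1}(\sin\vartheta\,e^{i\phi})^{k+\ell},\qquad \psi=r^{-k-1}(\sin\vartheta\,e^{-i\phi})^k,\qquad S=[\nabla\varphi,\nabla\psi].
\]
The field $S$ is divergence free and homogeneous of degree $-2k-\ell-5$. Euler's identity gives $x\cdot S=\ell\,\nabla\varphi\cdot\nabla\psi=\frac\ell2\Delta(\varphi\psi)$. Also $S=-\curl(\nabla\varphi\times\nabla\psi)$, and $\nabla\varphi\times\nabla\psi$ is divergence free, so $x\cdot\curl S=\Delta\big(x\cdot(\nabla\varphi\times\nabla\psi)\big)$. Explicitly,
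\begin{align*}
x\cdot S&=\tfrac\ell2\,\Delta\big(r^{-2k-\ell-2}\sin^{2k+\ell}\vartheta\,e^{i\ell\phi}\big),\\
x\cdot\curl S&=-2ik(k+\ell)\,\Delta\big(r^{-2k-\ell-3}\cos\vartheta\,\sin^{2k+\ell-2}\vartheta\,e^{i\ell\phi}\big).
\end{align*}
Pair the first angular factor with the harmonic $\sin^\ell\vartheta\,e^{i\ell\phi}$ of degree $\ell$. Pair the second with the harmonic $\cos\vartheta\sin^\ell\vartheta\,e^{i\ell\phi}$ of degree $\ell+1$. Both integrands are nonnegative, and the region $|\cos\vartheta|\le k^{-1/2}$ contributes at least $C^{-1}k^{-3/2}$ to each integral.

On $r^m$ times a harmonic of degree $j$, the Laplacian produces the factor $m(m+1)-j(j+1)$, which is at least one here when $k$ is large. By \eqref{eq:mie}, the poloidal component of $S$ of degree $\ell$, if $\ell\ge1$, and its toroidal component of degree $\ell+1$, if $\ell\ge0$, therefore have norms at least $C^{-1}k^{-C}$ in $L^2(S^2)$.

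\emph{Dimension three: averaging.} The group $O(3)$ acts on the divergence-free fields of this homogeneity. The toroidal and poloidal spaces of degrees $j\ge1$ are its irreducible components. They are pairwise inequivalent, because for equal $j$ they have opposite parity under $x\mapsto-x$.

Let $\mathcal V$ be one of the two components found above, and let $S_{\mathcal V}$ be the projection of $S$ on it. For $w\in\mathcal V$, Schur's orthogonality relations give
\[
w=\frac{\dim\mathcal V}{\|S_{\mathcal V}\|^2}\int_{O(3)}\langle w,gS_{\mathcal V}\rangle\,\big[\nabla(\varphi\circ g^{-1}),\nabla(\psi\circ g^{-1})\big]\,dg .
\]
Take $w=\mathsf D(|x|^{-2k-k_0}H)$. In the poloidal case $H$ has degree $\ell$ and $k_0=\ell+4$. In the toroidal case $H$ has degree $\ell+1$ and $k_0=\ell+5$. A constant $H$ gives the zero field and needs no argument. The weight in the integral, prefactor included, is at most $Ck^C$. Expanding $\varphi\circ g^{-1}$ and $\psi\circ g^{-1}$ in orthonormal bases of spherical harmonics turns the integral into a sum of $O(k^2)$ brackets with coefficients at most $Ck^C$.
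\end{proof}

\end{document}
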